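# Learning on Graph without Laplacian Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ando and Zhang bound the error of learning with a diagonally normalized graph Laplacian, and choose the normalization to make their bound small. We ask how much the best normalization, chosen with knowledge of all labels, gains over the unnormalized harmonic rule. We consider any connected weighted graph with a nonconstant labeling, and define a complexity $\Gamma$ by a convex program. We first show that the harmonic rule satisfies the Ando–Zhang cut bound for all normalizations simultaneously. We then compare the methods themselves on worst-case sequences of nodes, with repetitions allowed. The harmonic rule gives the true class a score of at most $1/2$ no more than $16\Gamma$ times, while least squares or SVM with any fixed scaling does so at least $\Gamma/16$ times. For two classes, we also determine the worst-case number of classification errors of the harmonic rule on every such labeled graph, up to a universal constant. The comparison between methods concerns scores. Under argmax decoding normalization can win, and for two-class interpolation we determine the order of its largest gain.

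## 1 Introduction

Graph-based classifiers often replace the Laplacian $\mathcal L$ by $\mathbf S^{-1/2}\mathcal L\mathbf S^{-1/2}$ for a diagonal matrix $\mathbf S$. Ando and Zhang [1, 9] gave a learning-theoretic argument for this practice. They bounded the generalization error by a scaled graph cut and the diagonal of the kernel. Without normalization, their bound deteriorates from order $1/n$ toward $1/\sqrt n$ when the clusters have unequal sizes. Optimizing it on graphs of nearly zero cut led them to K-scaling, which gives the kernel a unit diagonal. A recent application of this analysis [13] also assumes balanced clusters to obtain its fast rate.

This argument compares upper bounds. It leaves open whether the improvement belongs to the method or to its analysis. We therefore let the scaling depend on the entire labeling, and compare the resulting method with the harmonic rule of Zhu, Ghahramani and Lafferty [14], which has no scaling and no parameters. On a connected graph with a nonconstant labeling, we prove that the following quantities agree up to universal constants:

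- the complexity in the $1/n$ bound of [1], minimized over scalings and diagonal ridge terms;
- the worst-case cumulative square loss of the best normalized method, over sequences that may repeat nodes;
- the worst-case cumulative square loss of the harmonic rule.

The closest earlier work is on online graph labeling. There, Laplacian methods have mistake bounds in terms of the cut and the resistance diameter [8], or a resistance cover [5, 6]. Lower bounds are known on particular graphs [7]. Another algorithm is nearly minimax over labelings with a given resistance-weighted cut [3]. Our bounds for the harmonic rule match on each individual labeled graph, and our lower bound applies to every scaling. To our knowledge, neither was known. We do not claim that the harmonic rule is optimal among all algorithms.

## 2 Transductive Learning Model

Throughout, $G$ is a connected graph on a set $V$ of $m$ nodes, with symmetric weights $w_{ij}\ge0$, degree matrix $\mathbf D=\mathrm{diag}(\deg_j)$ and Laplacian $\mathcal L$. The labeling $y$ partitions $V$ into $K\ge2$ nonempty classes $V_k$, with indicator vectors $\mathbf 1_k$. We write
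$$\mathcal E(g)=g^T\mathcal Lg=\sum_{\{i,j\}}w_{ij}(g_i-g_j)^2 .$$

A *normalization* consists of a positive diagonal scaling $\mathbf S$ and a nonzero, nonnegative diagonal ridge $\mathbf A$. Its kernel is
$$\mathbf K=\mathbf S^{1/2}(\mathcal L+\mathbf A)^{-1}\mathbf S^{1/2}.$$
The kernels analyzed in [1], including K-scaling, have $\mathbf A=\alpha\mathbf I$. Degree normalization has $\mathbf S=\mathbf D$ and $\mathbf A=\alpha\mathbf D$. Let $\kappa=\max_j\mathbf S_j/\min_j\mathbf S_j$.

If node $i$ occurs $n_i$ times in the training sample, the scores for class $k$ are
$$\hat f_{\cdot,k}=\arg\min_{f\in\mathbb R^V}\ \sum_i n_i\,\phi_0(f_i,\delta_{y_i,k})+\lambda f^T\mathbf K^{-1}f,\qquad\lambda>0. \tag{1}$$
We call $\phi_0$ *admissible* if it is finite, nonnegative and convex in its first argument, $\phi_0(0,0)=\phi_0(1,1)=0$, and $\phi_0(x,0)>0$ for $x>0$. The least squares and SVM losses of [1] are admissible.

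Put $\mathrm{tr}_p(\mathbf K)=(\frac1m\sum_j\mathbf K_{jj}^p)^{1/p}$, $\mathrm{tr}_\infty(\mathbf K)=\max_j\mathbf K_{jj}$, and
$$\Phi=\sum_k\mathbf 1_k^T\mathbf K^{-1}\mathbf 1_k=\sum_j\mathbf A_j/\mathbf S_j+\mathrm{cut}(\mathcal L_{\mathbf S},y),$$
where the last term is the scaled cut of [1]. Suppose that $n$ nodes are labeled uniformly without replacement and that $\mathbf A=\alpha\mathbf I$. For a suitable $\lambda$, Theorem 2 of [1] bounds the expected error on the other nodes by
$$C_p\big(\Phi\,\mathrm{tr}_p(\mathbf K)/n\big)^{p/(p+1)}, \tag{2}$$
with $C_p\ge8^{p/(p+1)}$ for the two losses considered there.

For least squares, letting $\lambda\to0$ and then $\mathbf A\to0$ gives *$\mathbf S$-interpolation*:
$$\hat f_{j,k}=\sum_{i\text{ labeled},\ y_i=k}H_{ji}\sqrt{\mathbf S_j/\mathbf S_i}. \tag{3}$$
Here $H_{ji}$ is the probability that $i$ is the first labeled node visited by the random walk from $j$, counting time zero. The *harmonic rule* is the case $\mathbf S=\mathbf I$. With no labels, all scores are zero.

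**Definition 1.** A method *misses* node $j$ if $\hat f_{j,y_j}\le1/2$. It makes an *error* at $j$ if $\arg\max_k\hat f_{j,k}\ne y_j$.

A miss costs at least $1/4$ in the square loss $\sum_k(\hat f_{j,k}-\delta_{y_j,k})^2$. The proof of (2) also bounds misses, since it uses an error only to find a score on the wrong side of $1/2$. For the harmonic rule, every error is a miss.

## 3 Laplacian regularization without normalization

We use standard facts about electrical networks, for which see [10]. For $U\subsetneq V$, let $R^U=(\mathcal L_{UU})^{-1}$. Then $r^U_j=R^U_{jj}$ is the effective resistance between $j$ and the set $V\setminus U$. Let $h(j,i)=R^U_{ji}/r^U_i$ be the probability that the walk from $j$ visits $i$ before leaving $U$, with $h(j,i)=0$ for $j\notin U$. Applying K-scaling to $R^U$ gives
$$\rho^U_{ij}=\frac{R^U_{ij}}{\sqrt{r^U_ir^U_j}}=\sqrt{h(i,j)\,h(j,i)}. \tag{4}$$
Both $r^U_j$ and $\rho^U_{ij}$ are nondecreasing in $U$.

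**Definition 2.** The complexity of $(G,y)$ is $\Gamma=\sum_k\gamma(V_k)$, where
$$\gamma(U)=\min\Big\{\mathcal E(g):\ g=0\text{ off }U,\quad g_j\ge\sqrt{r_j^U}\text{ for }j\in U\Big\}.$$

Substituting $g_j=(r^U_j)^{1/2}f_j$ turns this into the minimum of $f^T(\rho^U)^{-1}f$ over $f\ge\mathbf 1$. Quadratic programming duality gives
$$\gamma(U)=\max_{x\ge0}\ \big(2\,\mathbf 1^Tx-x^T\rho^Ux\big). \tag{5}$$
At the maximizer, $(\rho^Ux)_j=1$ whenever $x_j>0$. Since $\rho^U$ is nonnegative with unit diagonal, the maximizer satisfies
$$0\le x_j\le1,\qquad \mathbf 1^Tx=x^T\rho^Ux=\gamma(U). \tag{6}$$

**Theorem 1.** *Label $n<m$ nodes uniformly without replacement, and let $\varepsilon_n$ be the expected fraction of the other nodes missed by the harmonic rule. Then, for every normalization and every $p>0$,*
$$\varepsilon_n\le\frac{2\Gamma}{n+1}\qquad\text{and}\qquad\varepsilon_n\le\left(\frac{2\,\Phi\,\mathrm{tr}_p(\mathbf K)}{n+1}\right)^{p/(p+1)}.$$
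*The first bound also holds for the miss probability when any number $n$ of training nodes and one test node are drawn independently from any distribution on $V$.*

*Proof.* As in [1], we use a leave-one-out argument. Fix $Z\subseteq V$. For $j\in Z$, let $I_j$ indicate that the harmonic rule trained on $Z\setminus\{j\}$ misses $j$.

Fix a class $k$ with $Z_k=Z\cap V_k\neq\emptyset$, and a diagonal $\mathbf A\ge0$, possibly zero. The matrix $Q=(\mathcal L+\mathbf A)_{V_kV_k}$ describes a walk that is killed on leaving $V_k$, and is also killed at each visit to $i$ with probability $\mathbf A_i/(\mathbf A_i+\deg_i)$. For $j\in Z_k$, let $e_j$ be the probability that this walk, started at $j$, is killed before reaching $Z_k\setminus\{j\}$. The harmonic score of class $k$ at $j$ is at least $1-e_j$, so $I_j\le2e_j$.

Let $M$ be the Schur complement of $Q$ onto $Z_k$. Its off-diagonal entries are nonpositive. Denote its row sums by $a_j$. The number $1-e_j$ is the value at $j$ of the minimizer of $g^TQg$ subject to $g=1$ on $Z_k\setminus\{j\}$. It therefore equals $-\sum_{i\ne j}M_{ji}/M_{jj}$, and
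$$e_j=a_j/M_{jj}\le a_j(M^{-1})_{jj}=a_j(Q^{-1})_{jj}.$$
For every $g\in\mathbb R^{V_k}$,
$$g^TQg\ \ge\ g_{Z_k}^TMg_{Z_k}=\sum_{j\in Z_k}a_jg_j^2+\sum_{\{i,j\}\subseteq Z_k}|M_{ij}|(g_i-g_j)^2 .$$
Consequently,
$$\sum_{j\in Z_k}I_j\,\frac{g_j^2}{(Q^{-1})_{jj}}\le2g^TQg. \tag{7}$$

First take $\mathbf A=0$ and let $g$ attain $\gamma(V_k)$. Summing (7) over classes gives $\sum_{j\in Z}I_j\le2\Gamma$.

Next take any normalization, and set $g_j=\mathbf S_j^{-1/2}$. We have
$$(Q^{-1})_{jj}\le((\mathcal L+\mathbf A)^{-1})_{jj}=\mathbf K_{jj}/\mathbf S_j. \tag{8}$$
Summing (7) now gives $\sum_{j\in Z}I_j/\mathbf K_{jj}\le2\Phi$. Since $I_j\in\{0,1\}$, Hölder's inequality yields
$$\sum_{j\in Z}I_j\le(2\Phi)^{p/(p+1)}\Big(\sum_{j\in Z}\mathbf K_{jj}^p\Big)^{1/(p+1)}.$$
For a uniform set $Z$ of size $n+1$, symmetry gives $\mathbb E\sum_{j\in Z}I_j=(n+1)\varepsilon_n$. Both bounds follow, the second by Jensen's inequality.

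For independent draws, let $Z$ be the set of distinct nodes among the $n+1$ draws. A node drawn more than once is not missed when one copy is left out, so the same argument applies. ∎

Thus the harmonic rule satisfies (2), with a smaller constant, at the best choice of $\mathbf S$, $\alpha$ and $p$. This statement concerns the cut bound (2), and not the more general oracle inequality in Theorem 1 of [1]. In particular, the fast rate does not require balanced clusters.

**Corollary 1.** *Partition $V$ into sets $U_1,\dots,U_q$, each inducing a connected subgraph $G_\ell$ with a single label. Let $c_\ell$ be the total weight leaving $U_\ell$, and let $\Delta_\ell$ be the resistance diameter of $G_\ell$. Then*
$$\Gamma\le q+\sum_\ell c_\ell\Delta_\ell .$$

Here $\Delta_\ell=0$ for a single node, and $\Delta_\ell\le2/\lambda_2(G_\ell)$ otherwise.

*Proof.* Entrywise, $\rho^{V_k}$ dominates the direct sum of the matrices $\rho^{U_\ell}$ with $U_\ell\subseteq V_k$. By (5), $\Gamma\le\sum_\ell\gamma(U_\ell)$.

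From $j\in U_\ell$, send flow $w_e/c_\ell$ out through each boundary edge $e$, routing it to $e$ by the electrical flow in $G_\ell$. By convexity, the energy inside $G_\ell$ is at most $\Delta_\ell$. The energy on the boundary is $1/c_\ell$. Thomson's principle gives $r_j^{U_\ell}\le\Delta_\ell+1/c_\ell$. The function equal to $\sqrt{\Delta_\ell+1/c_\ell}$ on $U_\ell$ and zero elsewhere is therefore feasible, and its energy is $1+c_\ell\Delta_\ell$. ∎

### 3.1 Optimum scaling factors for an arbitrary cut

We next optimize the $p=\infty$ case of (2), with no assumption that the cut is small. We also give a geometric formula for the answer.

For $B\subseteq U$, let $h_B(j)$ be the probability of reaching $B$ from $j$ before leaving $U$. The capacity $\mathrm{cap}_U(B)=\mathcal E(h_B)$ is the effective conductance between $B$ and $V\setminus U$, and is nondecreasing in $B$. The vector $\mathcal Lh_B$ vanishes on $U\setminus B$. On $B$ it is nonnegative and sums to $\mathrm{cap}_U(B)$. Define
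$$J(U)=\int_0^\infty\mathrm{cap}_U\big(\{j\in U:r_j^U>t\}\big)\,dt .$$

**Theorem 2.** *For every $U\subsetneq V$, we have $\gamma(U)\le J(U)\le4\gamma(U)$. Moreover,*
$$\Gamma\ \le\ \inf_{\mathbf S,\mathbf A}\ \Phi\,\mathrm{tr}_\infty(\mathbf K)\ \le\ 2\Gamma .$$

The inequality $J\le4\gamma$ is an instance of Maz'ya's capacitary inequality [11]. We include its standard proof by equilibrium potentials (see [4]).

*Proof.* Let $B_s=\{j\in U:r^U_j>s^2\}$ and $\psi=\int_0^\infty h_{B_s}ds$. For $s\le s'$ we have $h_{B_s}^T\mathcal Lh_{B_{s'}}=\mathrm{cap}_U(B_{s'})$. Hence
$$\mathcal E(\psi)=\int_0^\infty2s\,\mathrm{cap}_U(B_s)\,ds=J(U).$$
The function $\psi$ is feasible in Definition 2, so $\gamma(U)\le J(U)$. Any feasible $g$ exceeds $s$ on $B_s$, so $g^T\mathcal L\psi\ge J(U)/2$. Cauchy–Schwarz gives $J(U)\le4\mathcal E(g)$.

Now fix a normalization and put $t=\mathrm{tr}_\infty(\mathbf K)$. Let $Q=(\mathcal L+\mathbf A)_{V_kV_k}$, and let $\tilde\rho$ be $Q^{-1}$ rescaled to unit diagonal. Formula (4) holds for $\tilde\rho$ with the killed walk, so $\tilde\rho\le\rho^{V_k}$ entrywise. By (8), the vector $g_j=\sqrt{t/\mathbf S_j}$ satisfies $g_j^2\ge(Q^{-1})_{jj}$. The duality used in (5) gives
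$$t\,\mathbf 1_k^T\mathbf K^{-1}\mathbf 1_k=g^TQg\ge\max_{x\ge0}\big(2\,\mathbf 1^Tx-x^T\tilde\rho x\big)\ge\gamma(V_k).$$
Summing over $k$ proves the lower bound.

For the upper bound, let $g^{(k)}$ attain $\gamma(V_k)$, and choose
$$\mathbf S_j=\big(g^{(y_j)}_j\big)^{-2},\qquad\mathbf A_j=\sum_{i:\,y_i\ne y_j}w_{ij}.$$
Then $\mathcal L+\mathbf A$ is the sum of $\bigoplus_k\mathcal L_{V_kV_k}$ and the Laplacian of the between-class edges. Thus $\mathbf K_{jj}\le\mathbf S_jr_j^{V_k}\le1$ for $j\in V_k$. Also, $(g^{(k)})^T\mathbf Ag^{(k)}$ is the between-class part of $\mathcal E(g^{(k)})$, so $\Phi\le2\Gamma$. ∎

## 4 Lower bounds for every normalization

So far we have compared the harmonic rule with bounds for normalized methods. We now compare it with their actual performance. In the online protocol, nodes arrive in a sequence. The learner scores each node using the preceding labels, and then receives its label.

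**Theorem 3.** *The following hold on every connected graph with a nonconstant labeling.*

*(a) On every sequence, the harmonic rule has at most $16\Gamma$ misses and cumulative square loss at most $8\Gamma$.*

*(b) Fix any scaling $\mathbf S$, possibly depending on $y$, and any admissible loss. There is a sequence, with repetitions, on which method (1) misses at least $\Gamma/16$ distinct nodes, however $\mathbf A$ and $\lambda$ are chosen at each round.*

*(c) There is a sequence without repetitions on which the harmonic rule has at least $\Gamma/16$ misses. For $K=2$, it makes at least $\Gamma/16$ errors on this sequence.*

So on no labeled graph can a normalization reduce the worst-case number of misses by more than a factor $256$, or the worst-case square loss by more than a factor $512$.

A version for independent sampling loses a logarithm. Let $\omega=w_{\max}/w_{\min}$ be the ratio of the extreme positive edge weights, and put $\Lambda=1+\log_2(m\sqrt{\omega\kappa})$.

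**Theorem 4.** *Fix $\mathbf S$ and an admissible loss. For every sufficiently large $n$, there is a distribution on $V$ such that method (1), trained on $n$ independent draws, misses a further draw with probability at least $\Gamma/(100\Lambda n)$. This holds even if $\mathbf A$ and $\lambda$ depend on the sample.*

By Theorem 1, the corresponding probability for the harmonic rule is at most $2\Gamma/(n+1)$ under every distribution.

The lower bounds use the fact that diagonal scaling changes the lengths of feature vectors but preserves their angles. We find many nearly orthogonal nodes and present them in order of decreasing length. The selection step below is a weighted Turán argument in the spirit of [12]. A different normalized Green kernel is used to estimate hitting probabilities in [2].

**Lemma 1.** *For $0<\theta\le1/2$, there are a union of classes $U\ne V$ and a set $Z\subseteq U$ such that*
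$$|Z|\ge\theta\Gamma/8,\qquad\sum_{i\in Z\setminus\{j\}}\rho^U_{ij}<\theta\quad\text{for all }j\in Z .$$

*Proof.* We first find $U$ with $\gamma(U)\ge\Gamma/4$. For a set $C$ of labels and $k\notin C$, let $\gamma_k(C)$ be the minimum of
$$\sum_{\{i,j\}\subseteq V_k}w_{ij}(g_i-g_j)^2+\sum_{j\in V_k}\ \sum_{i:\,y_i\in C}w_{ij}g_j^2 \tag{9}$$
over $g\in\mathbb R^{V_k}$ with $g_j\ge(r_j^{V_k})^{1/2}$. Note that $\gamma_k(\emptyset)=0$.

Suppose that $C$ and $C'$ partition the labels other than $k$, and let $g,g'$ be the corresponding minimizers. Their pointwise minimum, extended by zero, is feasible for $\gamma(V_k)$. On an internal edge, its squared difference is at most the sum of those of $g$ and $g'$. On a boundary edge, its square is at most both $g_j^2$ and $(g'_j)^2$. Therefore
$$\gamma(V_k)\le\gamma_k(C)+\gamma_k(C').$$

For a uniformly random $C\subseteq\{1,\dots,K\}$, it follows that $\mathbb E\sum_{k\notin C}\gamma_k(C)\ge\Gamma/4>0$. Fix $C$ for which the sum is at least $\Gamma/4$. Then $C\neq\emptyset$, so $U=\bigcup_{k\notin C}V_k$ is a proper subset of $V$. Since $r_j^U\ge r_j^{V_k}$, the minimizer for $\gamma(U)$ is feasible in (9) for each $k\notin C$. These problems involve disjoint sets of edges, so $\gamma(U)\ge\Gamma/4$.

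For $Z\subseteq U$, let
$$F(Z)=|Z|-\frac1{2\theta}\sum_{i,j\in Z,\ i\ne j}\rho^U_{ij},$$
where the sum is over ordered pairs. Take $x$ from (6), and include each $j$ independently with probability $\theta x_j$. Then $\mathbb EF\ge\theta\gamma(U)/2$. Now let $Z$ be a maximizer of $F$ of smallest size. We have $|Z|\ge F(Z)\ge\theta\Gamma/8$. For $j\in Z$, the inequality $F(Z)>F(Z\setminus\{j\})$ is the required bound on the row sum. ∎

**Lemma 2.** *Fix $\mathbf S$, an admissible loss, a union of classes $U\ne V$, an integer $b$ and $\eta>0$. Put $\sigma_j=(\mathbf S_jr^U_j)^{1/2}$. There is $n_0$ with the following property. Suppose that the sample contains each node outside $U$ at least $n_0$ times, and has at most $b$ entries in $U$. Let $X$ be the set of sampled nodes in $U$. Then, for all $\mathbf A$, $\lambda$ and $j\in U$,*
$$\hat f_{j,y_j}\le\eta+\sum_{i\in X}\rho^U_{ij}\,\frac{\sigma_j}{\sigma_i}. \tag{10}$$

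*Proof.* Write $f=\hat f_{\cdot,y_j}$, $\delta_i=\delta_{y_i,y_j}$, $u_i=\mathbf S_i^{-1/2}$ and $g_i=u_if_i$. Optimality in (1) gives
$$2\lambda\big((\mathcal L+\mathbf A)g\big)_i=-n_i\xi_i/u_i,\qquad\xi_i\in\partial\phi_0(f_i,\delta_i). \tag{11}$$
We will twice use the following identity. For a vector $z$ and $P=\{i:z_i>0\}$,
$$\sum_{i\in P}(\mathcal Lz)_i=\sum_{i\in P,\ l\notin P}w_{il}(z_i-z_l)\ge0. \tag{12}$$
Since $G$ is connected, the inequality is strict if $\emptyset\ne P\ne V$.

We first bound $g$ outside $U$. Taking $z=g$ and using (11) gives
$$\sum_{i:\,f_i>0}n_i\xi_i/u_i\le0.$$
Consider a term of this sum. By convexity, $\xi_i\ge\phi_0(f_i,0)/f_i>0$ if $\delta_i=0$, and $\xi_i\ge-\phi_0(-1,1)$ if $\delta_i=1$. All nodes with $\delta_i=1$ lie in $U$. Hence every $i\notin U$ with $f_i>0$ satisfies
$$n_0\,\phi_0(f_i,0)/f_i\le b\sqrt\kappa\,\phi_0(-1,1).$$
The function $\phi_0(x,0)/x$ is positive and nondecreasing for $x>0$. So a sufficiently large $n_0$, independent of $\mathbf A$ and $\lambda$, forces $f_i\le\eta/\sqrt\kappa$. Thus $g_i\le\eta u_{\min}$ for all $i\notin U$.

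Next let
$$v_l=\eta u_{\min}+\sum_{i\in X}u_i\,h(l,i).$$
Then $\mathcal Lv\ge0$ on $U$. The set $P=\{l:g_l>v_l\}$ is contained in $U$. For $l\in P$, either $n_l=0$, or $l\in X$ and $f_l>1$, which implies $\xi_l\ge0$. In both cases, (11) and $g_l>0$ give $(\mathcal Lg)_l\le0$. Therefore $\mathcal L(g-v)\le0$ on $P$, and the strict form of (12) shows that $P$ is empty.

Finally, divide $g_j\le v_j$ by $u_j$ and use $u_ih(j,i)/u_j=\rho^U_{ij}\sigma_j/\sigma_i$. ∎

*Proof of Theorem 3.* (a) Fix a class $U=V_k$ and write $r=r^U$. Repeated nodes have zero loss. Let $j_1,j_2,\dots$ be the distinct nodes of $U$ in order of arrival, and let $\epsilon_s=1-\hat f_{j_s,k}$ at the first arrival of $j_s$.

We apply the energy-increment argument for minimum norm interpolation (cf. [6]) separately at each resistance level. Fix $t>0$, and let $B_s=\{j_l:l\le s,\ r_{j_l}>t\}$. Suppose that $r_{j_s}>t$. The function $d=h_{B_s}-h_{B_{s-1}}$ vanishes on $B_{s-1}$ and outside $U$, so $d^T\mathcal Lh_{B_{s-1}}=0$. Hence
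$$\mathrm{cap}_U(B_s)-\mathrm{cap}_U(B_{s-1})=\mathcal E(d)\ge\frac{d_{j_s}^2}{r_{j_s}}\ge\frac{\epsilon_s^2}{r_{j_s}}.$$
The first inequality is Dirichlet's principle. The second holds because a walk that reaches $B_{s-1}$ without leaving $U$ meets label $k$ first. Summing over $s$ gives
$$\sum_{s:\ r_{j_s}>t}\frac{\epsilon_s^2}{r_{j_s}}\le\mathrm{cap}_U(\{j\in U:r_j>t\}).$$
Integrating over $t$ and using Theorem 2, we obtain
$$\sum_s\epsilon_s^2\le J(V_k)\le4\gamma(V_k).$$
A miss has $\epsilon_s^2\ge1/4$. The scores of the other classes are nonnegative and sum to at most $\epsilon_s$, so the square loss is at most $2\epsilon_s^2$. Summing over classes proves (a).

(b) Take $U$ and $Z$ from Lemma 1 with $\theta=1/2$. Choose $\eta>0$ so that each row sum in that lemma is less than $1/2-\eta$, and apply Lemma 2 with $b=|Z|$. Present each node outside $U$ exactly $n_0$ times. Then present $Z$ in nonincreasing order of $\sigma_j$. All ratios $\sigma_j/\sigma_i$ in (10) are at most one, so every node of $Z$ is missed.

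(c) Use the same $U$ and $Z$. Present $V\setminus U$ once, and then $Z$ in nonincreasing order of $r_j^U$. Let $X$ be the set of predecessors of $j$ in $Z$. A union bound gives
$$\hat f_{j,y_j}\le\sum_{i\in X}h(j,i)=\sum_{i\in X}\rho^U_{ij}\sqrt{r^U_j/r^U_i}<\theta. \tag{13}$$
So $j$ is missed. If $K=2$, the other class has score greater than $1/2$, which is an error. ∎

*Proof of Theorem 4.* Apply Lemma 1 with $\theta=1/4$. Since $1/(mw_{\max})\le r^U_j\le m/w_{\min}$, any two of the numbers $\sigma_j$ have ratio at most $m\sqrt{\omega\kappa}$. Hence there is $Z'\subseteq Z$, with $|Z'|\ge\Gamma/(32\Lambda)$, on which they differ by a factor of at most two. Choose $\eta$ so small that the right side of (10) is below $1/2$ whenever $j\in Z'$ and $X\subseteq Z'\setminus\{j\}$. Apply Lemma 2 with $b=100|Z'|$.

Give mass $1/n$ to each node of $Z'$, and spread the rest uniformly over $V\setminus U$. Fix $j\in Z'$. The probability that $j$ is absent from the sample tends to $1/e$. By Markov's inequality, the sample has more than $b$ entries in $Z'$ with probability at most $0.01$. With probability tending to one, every node outside $U$ occurs at least $n_0$ times.

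For large $n$, node $j$ is therefore missed with probability at least $0.32$. The test miss probability is at least $0.32|Z'|/n\ge\Gamma/(100\Lambda n)$. ∎

### 4.1 Argmax decoding

A normalized method can miss a node and still classify it correctly, if all other scores are smaller. For two-class interpolation, the possible benefit is governed by the range of the scaling.

**Proposition 1.** *Let $K=2$. For every $\mathbf S$, there is a sequence without repetitions on which $\mathbf S$-interpolation makes at least $\Gamma/(8+8\sqrt\kappa)$ errors. It therefore improves on the worst-case number of errors of the harmonic rule by a factor $O(\sqrt\kappa)$ at most. This order is attained by $\mathbf S=\mathbf D$ on a family of stars with $\kappa\to\infty$.*

*Proof.* Use the sequence from the proof of Theorem 3(c), with $\theta=1/(1+\sqrt\kappa)$. By (13), the walk from $j\in Z$ meets the correct label first with probability $\pi<\theta$. By (3), the ratio of the correct score to the wrong score is at most $\sqrt\kappa\,\pi/(1-\pi)<1$. This proves the lower bound, and Theorem 3(a) gives the bound on the gain.

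For sharpness, take a star whose hub and $N$ light leaves form class 1, with edge weights $1/N$. One further leaf, with edge weight 1, forms class 2. For $\mathbf S=\mathbf D$ we have $\kappa=2N$.

Suppose that the heavy leaf and $s$ light leaves are labeled, but the hub is not. At a new light leaf, the ratio of the correct score to the wrong score is $s/N$ for the harmonic rule and $s/\sqrt N$ for $\mathbf D$-interpolation. The harmonic rule can thus be made to err $N$ times. For $\mathbf D$-interpolation, all light leaves are classified correctly once more than $\sqrt N$ of them are labeled, whichever other nodes are labeled. It makes at most $\sqrt N+3$ errors on any sequence. ∎

The same star shows that repetitions are needed in Theorem 3(b). It has $\Gamma\ge N/16$ by Theorem 3(a). With $\mathbf S=\mathbf I$, letting $\mathbf A\to0$ and then $\lambda\to\infty$ makes least squares predict the observed class frequencies. Parameters near this limit give at most four misses on any sequence without repetitions.

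## 5 Examples

Since $r^U_j\ge1/\deg_j$, the boundary terms in Definition 2 give
$$\Gamma\ge\sum_j\frac1{\deg_j}\sum_{i:\,y_i\ne y_j}w_{ij}. \tag{14}$$

**Grids.** Label the left and right halves of the unweighted $2N\times2N$ grid differently. A node at distance $d$ from the other class has resistance $O(\log(1+d))$ to that class. Within a class, the nodes at distance at least $d$ have capacity $2N/d$. Theorem 2 gives $\Gamma=O(N)$, and (14) gives $\Gamma\ge N$. The harmonic rule therefore makes $\Theta(N)$ errors in the worst case. The resistance diameter and cover bounds for quadratic regularization [5, 6, 8] have order $N\log N$ here.

**Core-satellite graphs.** The experiments in [1] found that degree normalization can be harmful on graphs with cores and satellites. For interpolation, the harm can be unbounded. Let each of two classes have a core of two nodes joined with weight $N^4$. Attach $N\ge2$ satellites to one node of each core with weight 1. Match the satellites of the two classes by edges of weight $1/N$.

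Corollary 1 gives $\Gamma\le6$, so the harmonic rule makes at most 96 errors for every $N$. Now label both cores and all satellites of class 2. At a new satellite of class 1, the ratio of the correct to the wrong score under $\mathbf D$-interpolation is at most $\sqrt{1+1/N}/N<1$. All $N$ such satellites are misclassified in turn.

**Dimension reduction.** The other device studied in [1] can give an unbounded gain in misses. Take the complete graph on two classes of size $N\ge2$, with weight 2 within classes and weight 1 between them. By (14), $\Gamma\ge m/3$. So for every scaling, method (1) has at least $m/48$ misses on some sequence.

The eigenvalues of $\mathcal L$ are $0$, $2N$, and $3N$ with multiplicity $m-2$. The first two eigenvectors span the class indicators. Restrict least squares to this span, with penalty $\lambda\|f\|^2$ and $\lambda<1/N$. After $s$ labels from a class, its nodes receive the true-class score $s/(s+\lambda N)$. This method has at most two misses on any sequence.

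## 6 Conclusion

On a connected graph with a nonconstant labeling, optimizing the $1/n$ bound of Ando and Zhang over scalings and diagonal ridge terms yields the complexity $\Gamma$, up to a factor of two. The same quantity determines the worst-case number of misses of the harmonic rule, which uses neither scaling nor a ridge. When nodes may repeat, no fixed scaling improves that number by more than a universal constant.

These results are compatible with the empirical gains reported in [1]. Those experiments measure argmax accuracy under uniform sampling, which our lower bounds do not cover, and their best results use dimension reduction.
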